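# Sensitivity of the First Dirichlet Laplacian Eigenvalue of a Connected Union of Balls in the Plane Without General Position

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first eigenvalue of the Dirichlet Laplacian on a connected union of $m$ equal balls in the plane is studied as a function of the centers. Birgin, Fernandez, Haeser and Laurain computed its gradient for balls in general position. That hypothesis is removed here. For every connected configuration and every fixed direction of displacement, an explicit expansion is proved as the step $t$ decreases to zero. Besides Hadamard's boundary integral, it contains point terms of orders $t$, $t\log(1/t)$, $\sqrt t$ and $1/\log(1/t)$. The connected configurations at which the eigenvalue is differentiable, and those at which it is twice differentiable, are characterized geometrically; near the latter it is analytic. Minimizers are shown to satisfy a multiplier rule in which isolated boundary points act as constraints. Finally, as $m\to\infty$, the minimal eigenvalue is found up to a relative error $O(m^{-1/2})$, rescaled minimizers approach a ball in measure, and most of their Voronoi cells are nearly regular hexagons.

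## 1 Introduction

Hadamard's formula expresses the variation of a simple Dirichlet eigenvalue as an integral over the moving boundary, and it underlies most optimality conditions and algorithms in spectral shape optimization [12]. It is usually derived by writing the perturbed domain as the image of the original one under a map close to the identity. For a union of moving components such a map need not exist, because an arbitrarily small motion can open a hole or join two pieces of the boundary.

Birgin, Fernandez, Haeser and Laurain [4] considered the first Dirichlet eigenvalue of a union of $m$ equal balls in the plane. They proved that it has a minimizer with respect to the centers and that minimizing unions are connected. Their main result, [4, Theorem 4], gives the gradient when the circles are in general position: no two coincide or are tangent, and no three share a point. They left the existence of second derivatives open. They also expected minimizers to approach a ball for large $m$, with the hexagonal covering playing a role. That covering, however, is not in general position.

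Singular configurations of balls were studied for area functionals in [5, 6], where no differential equation is involved. Shape derivatives on irregular sets under regular deformations are treated in [3, 15], but these deformations preserve the topology. Kozlov and Thim [13] proved Hadamard's formula for $C^1$ perturbations of $C^1$ domains and showed that it can fail in the Lipschitz class. Several singular perturbations are well understood in isolation: small holes [1, 16], small windows in the boundary [2, 10], and moving crack tips [9]. In a union of balls these effects can occur together, at cusps, while the rest of the boundary moves.

In the present paper we carry out the sensitivity analysis at every connected configuration. We sort the boundary points into five types and obtain an explicit expansion of the eigenvalue along every ray (Theorem 1). It determines all one-sided directional derivatives, as well as the exact rate and constant when they are infinite. From it we derive the necessary and sufficient condition for the gradient formula of [4] to hold on a connected union. We also settle the question of second derivatives for such unions (Theorem 2).

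We then turn to minimizers. We prove an optimality condition that holds whether or not the eigenvalue is differentiable (Theorem 3). By a separate argument, we confirm the expected behavior for large $m$ in the sense of measure and of Voronoi cells (Theorem 4).

The local mechanisms are those of the works cited above: capacity for holes, a torsion-type problem as in [2] for windows, and Griffith's term for crack tips. What is added here is their combination, with sharp constants, for arbitrary degeneracies of a connected union. The proof of Theorem 4 adapts Fejes Tóth's argument for thinnest coverings [8] to unions that may have holes.

The paper is laid out as follows. Section 2 contains the sensitivity analysis, Sect. 3 deals with minimizers, and Sect. 4 lists some open questions.

**Notation:** $B(y,r)$ is an open ball in $\mathbb R^2$, and $\lambda(D)$ is the first Dirichlet eigenvalue of a bounded open set $D$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^2)$ and $a^\pm:=\max(\pm a,0)$. Sobolev functions are taken quasi-continuous, so that $H^1_0(D)$ consists of the elements of $H^1(\mathbb R^2)$ that vanish outside $D$ up to a set of zero capacity [12, Sect. 3.3]. Finite sets have zero capacity. Half-planes are bounded by lines through the origin.

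## 2 Problem Setting and Sensitivity Analysis

For $\boldsymbol x=\{x_i\}_{i=1}^m\in\mathbb R^{2m}$ let $\Omega(\boldsymbol x):=\bigcup_iB(x_i,1)$ and $\lambda(\boldsymbol x):=\lambda(\Omega(\boldsymbol x))$. Any other common radius reduces to this one by scaling. **Throughout this section $\boldsymbol x$ is fixed and $\Omega:=\Omega(\boldsymbol x)$ is connected.** Then $\lambda:=\lambda(\boldsymbol x)$ is simple, and $u$ denotes its positive eigenfunction with $\|u\|=1$.

Let $\nu_i(y):=(y-x_i)/|y-x_i|$ and $\mathcal A_i:=\partial B(x_i,1)\cap\partial\Omega$. For circles in general position, [4, Theorem 4] states that
$$\nabla_{x_i}\lambda(\boldsymbol x)=-\int_{\mathcal A_i}|\nabla u|^2\nu_i,\qquad i=1,\dots,m.\tag{1}$$

### 2.1 Classification of Boundary Points

For $z\in\partial\Omega$ set $I(z):=\{i:|z-x_i|=1\}$ and $N(z):=\{\nu_i(z):i\in I(z)\}$. Repeated centers give a single element of $N(z)$.

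**Definition 1** A point $z\in\partial\Omega$ is called

- *smooth* if $N(z)$ has one element, denoted by $\nu(z)$;
- a *corner* if $N(z)$ has several elements and lies in an open half-plane;
- a *contact* if $N(z)$ consists of two opposite vectors;
- a *tip* if $N(z)$ lies in a closed half-plane and contains two opposite vectors and at least one more;
- a *puncture* if $N(z)$ lies in no closed half-plane.

Contacts and tips are called *cusps*. Cusps and punctures are called *critical points*.

These cases are exhaustive. We write $\Gamma$ for the set of smooth points, $Z:=\partial\Omega\setminus\Gamma$, which is finite, and $Z^*\subset Z$ for the set of critical points. For example, with centers $(0,\pm1)$ and $(-s,0)$, the origin is a tip if $s=1$ and a contact if $s=3/2$. With three centers equally spaced on the unit circle, it is a puncture.

At a cusp we use coordinates with origin $z$ and an orthonormal basis $e_1,e_2$ such that $\pm e_2\in N(z)$ and $n\cdot e_1>0$ for every other $n\in N(z)$. We split $I(z)$ into $I_\pm:=\{i:x_i=z\pm e_2\}$ and the remaining set $I_0$, which is empty exactly at a contact. Near any $z\in Z$, $(\rho,\vartheta)$ are polar coordinates with pole $z$.

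**Lemma 1**

*(a) At a corner or a tip, $\Omega$ has an interior angle $\theta\in(\pi,2\pi]$, with $\theta=2\pi$ exactly at a tip. Let $\gamma:=\pi/\theta$, and measure $\vartheta$ from one side of the angle (from $e_1$ at a tip). There is $K_z>0$ such that*
$$\nabla u=K_z\nabla(\rho^\gamma\sin\gamma\vartheta)+O(\rho^{\gamma-3/4})\quad\text{in }\Omega\text{ as }\rho\to0.\tag{2}$$

*(b) At a contact, the restrictions of $u$ to $B(z\pm e_2,1)$ are smooth up to the boundary near $z$, and their gradients at $z$ have norms $\alpha_\pm>0$. In this case we set $K_z:=\alpha_++\alpha_-$ and $\gamma:=1$.*

*(c) A puncture is an isolated point of $\partial\Omega$, and $u$ extends smoothly to it with $u(z)>0$.*

*Proof* For $i\in I(z)$, the ball $B(x_i,1)$ meets $\partial B(z,\rho)$ in an open arc centered at the direction $-\nu_i(z)$, of half-aperture $\pi/2-\beta(\rho)$, where $\beta(\rho):=\arcsin(\rho/2)$. At a puncture these arcs cover the circle for small $\rho$. Since $u$ is bounded, the singularity is removable, and the strong maximum principle gives (c). Part (b) follows from boundary regularity and Hopf's lemma in each ball.

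In case (a), the union of the arcs is $\{\beta(\rho)<\vartheta<\theta-\beta(\rho)\}$ for small $\rho$. The conformal map $\zeta=\rho^\gamma e^{\mathrm i\gamma\vartheta}$ sends this region onto the upper side of the curve
$$s\mapsto s\exp\big(\mathrm i\gamma\operatorname{sgn}(s)\beta(|s|^{1/\gamma})\big),$$
which is $C^2$ because $1/\gamma>1$. The transplanted function $\hat u$ is in $H^1$ and vanishes on this curve. Moreover, $-\Delta\hat u=\lambda\gamma^{-2}|\zeta|^{2/\gamma-2}\hat u$ is bounded and nonnegative. By [11, Corollary 8.36 and Lemma 3.4], $\hat u$ is $C^{1,1/2}$ up to the curve and $\nabla\hat u(0)=(0,K_z)$ with $K_z>0$. Since $|\zeta|^{1/2}\le\rho^{1/4}$, this gives (2). □

Let $Q(f):=\|\nabla f\|^2-\lambda\|f\|^2$. Lemma 1 justifies Green's formula and shows that $|\nabla u|\in L^{3/2}(\Gamma)$. Hence
$$Q(u+w)=Q(w)-2\int_\Gamma w|\nabla u|\qquad\text{for all }w\in H^1(\mathbb R^2).\tag{3}$$

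### 2.2 Motion of the Boundary

Fix a direction $\boldsymbol h=\{h_i\}_{i=1}^m\in\mathbb R^{2m}$. For $y\in\partial\Omega$ and $n\in N(y)$, define the normal velocity
$$v(y,n):=\max\{h_i\cdot n:i\in I(y),\ \nu_i(y)=n\},$$
and write $v(y):=v(y,\nu(y))$ on $\Gamma$. At a cusp, the tangent balls approach each other at the speed
$$c_z:=v(z,e_2)+v(z,-e_2).$$
We define $p_z\in\mathbb R^2$ by
$$v(z,\pm e_2)\mp p_z\cdot e_2=\frac{c_z}2,\qquad
\begin{cases}p_z\cdot e_1=0&\text{at a contact,}\\ \max_{i\in I_0}(h_i-p_z)\cdot\nu_i(z)=0&\text{at a tip.}\end{cases}\tag{4}$$
At a tip with $c_z=0$, this vector is the velocity of the tip.

At a puncture, consider the compact convex set
$$P_z:=\{p:(p-h_i)\cdot\nu_i(z)\ge0\text{ for all }i\in I(z)\}.$$
Set $\mu_z:=2$ if $P_z$ has more than one point. Set $\mu_z:=1$ if $P_z=\{p\}$ and the possibly empty set $\{\nu_i(z):i\in I(z),\ h_i=p\}$ lies in a closed half-plane. Set $\mu_z:=0$ otherwise.

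**Lemma 2** *Let $z$ be a puncture, let $\varepsilon$ and then $t>0$ be small, and let $H_t:=B(z,2\varepsilon)\setminus\Omega(\boldsymbol x+t\boldsymbol h)$. If $\mu_z=0$, then $H_t$ has at most one point. Otherwise there are $p\in P_z$ and $C>0$, independent of $t$, such that $H_t$ lies in $B(z+tp,Ct^{2/\mu_z})$ and contains a segment of length $t^{2/\mu_z}/C$.*

*Proof* Write $n_i:=\nu_i(z)$. A point $z+tq\in B(z,2\varepsilon)$ lies in $H_t$ if and only if
$$2(q-h_i)\cdot n_i+t|q-h_i|^2\ge0\quad\text{for all }i\in I(z).\tag{5}$$
Any family of normals lying in no closed half-plane satisfies $\min_i\xi\cdot n_i\le-b|\xi|$ for all $\xi$ and some $b>0$. As $t|q|<2\varepsilon$, it follows that the solutions of (5) are bounded uniformly in $t$. They accumulate only in $P_z$ as $t\downarrow0$, and every point of $P_z$ is a solution. This settles the cases $P_z=\emptyset$ and $\mu_z=2$.

Let $P_z=\{p\}$. The normals with $(p-h_i)\cdot n_i=0$ lie in no closed half-plane, since otherwise $P_z$ would contain a segment. Using these indices in (5) gives $|q-p|\le Ct$.

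If $\mu_z=1$, choose a unit vector $e$ with $e\cdot n_i\ge0$ whenever $h_i=p$. Then $q=p+se$ solves (5) for $0\le s\le t/C$ with $C$ large, because for $h_i\ne p$ the left-hand side is at least $-2s+t|p-h_i|^2/4$. If $\mu_z=0$, the indices with $h_i=p$ give $2b|q-p|\le t|q-p|^2$, so $q=p$. □

### 2.3 Smooth Deformations and Slit Problems

For $V\in C_c^\infty(\mathbb R^2,\mathbb R^2)$ define
$$\mathcal J(V):=\int_\Omega S:DV,\qquad S:=(|\nabla u|^2-\lambda u^2)\,\mathrm{Id}-2\nabla u\otimes\nabla u,$$
$$D_t:=\{y:y+tV(y)\in\Omega(\boldsymbol x+t\boldsymbol h)\}.$$
The principal value of an integral over $\Gamma$ is the limit, as $\rho\to0$, of the integrals over $\Gamma\setminus\bigcup_{z\in Z}B(z,\rho)$.

**Lemma 3** *We have*
$$\mathcal J(V)=-\,\mathrm{p.v.}\!\int_\Gamma|\nabla u|^2V\cdot\nu-\frac\pi2\sum_{z\text{ tip}}K_z^2\,V(z)\cdot e_1\tag{6}$$
*and, as $t\downarrow0$,*
$$\lambda(\boldsymbol x+t\boldsymbol h)=\lambda(D_t)+t\mathcal J(V)+o(t).\tag{7}$$
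*For small $t$, the set $D_t$ has a first eigenfunction $f_t\ge0$ with $\int f_tu=1$. The function $w_t:=f_t-u$ satisfies*
$$\|\nabla w_t\|\to0,\qquad\|w_t\|=o(\|\nabla w_t\|).\tag{8}$$
*These statements remain true if $\boldsymbol h$ is replaced by $\boldsymbol h_t\to\boldsymbol h$.*

*Proof* We have $\operatorname{div}S=0$ in $\Omega$ and $S\nu=-|\nabla u|^2\nu$ on $\Gamma$. Integrate by parts outside small balls around the points of $Z$. By Lemma 1, the flux through the small circles tends to zero except at tips. There (2) gives $Se_\rho=K_z^2e_1/(4\rho)+O(\rho^{-3/4})$, where $e_\rho$ is the radial unit vector. This proves (6).

Each compact subset of $\Omega$ is eventually contained in $D_t$, and each compact set disjoint from $\overline\Omega$ is eventually disjoint from $D_t$. The first fact gives $\limsup\lambda(D_t)\le\lambda$. By the second, any weak $H^1$ limit of functions vanishing outside $D_t\cup\Omega$ vanishes outside $\overline\Omega$. Such a limit belongs to $H^1_0(\Omega)$, because $\Gamma$ is smooth and $Z$ is finite. Since $\lambda$ is simple, $\lambda(D_t)\to\lambda$, and the nonnegative $L^2$-normalized first eigenfunctions converge to $u$ in $H^1$. Taking $V=0$, the same holds for the eigenfunctions $u_t$ of $\Omega(\boldsymbol x+t\boldsymbol h)$.

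Let $\Phi_t:=\mathrm{id}+tV$. If $g_t\to u$ in $H^1$, a change of variables shows that the Rayleigh quotient of $g_t\circ\Phi_t^{-1}$ equals that of $g_t$ plus $t\mathcal J(V)+o(t)$. The choices $g_t=f_t$ and $g_t=u_t\circ\Phi_t$ give the two inequalities in (7).

Suppose the last assertion in (8) fails. Then, along a sequence, $w_t/\|w_t\|$ converges weakly in $H^1$ to some $\bar w\in H^1_0(\Omega)$ with $\|\bar w\|=1$ and $\int\bar wu=0$. On compact subsets of $\Omega$ we have $(-\Delta-\lambda)w_t=(\lambda(D_t)-\lambda)f_t$. Hence $(-\Delta-\lambda)\bar w=bu$ for a constant $b$. Testing with $u$ gives $b=0$, which contradicts the simplicity of $\lambda$. □

The constants at cusps will come from two problems in a slit plane. We identify $\mathbb R$ with the first coordinate axis and set
$$E:=(-1,1),\quad\Sigma:=\mathbb R\setminus E\quad\text{if }\gamma=1;\qquad E:=(0,1),\quad\Sigma:=[1,\infty)\quad\text{if }\gamma=\tfrac12.$$

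**Lemma 4** *For $a>0$ and $W\in H^1_0(\mathbb R^2\setminus a\Sigma)$,*
$$\Big(\int_{aE}W(s,0)|s|^{\gamma-1}ds\Big)^2\le\frac\pi{4\gamma}a^{2\gamma}\|\nabla W\|^2.$$
*The infimum of $\|\nabla W\|^2-2\int_EW(s,0)|s|^{\gamma-1}ds$ over nonnegative $W\in C_c^\infty(\mathbb R^2\setminus\Sigma)$ is $-\pi/(4\gamma)$.*

*Proof* By scaling, take $a=1$. With principal square roots of the complex variable $\zeta$, let
$$W_*:=\tfrac12\big(\operatorname{Re}\sqrt{1-\zeta^2}-|\operatorname{Im}\zeta|\big)\ \text{ if }\gamma=1,\qquad W_*:=\operatorname{Re}\big(\sqrt{1-\zeta}-\sqrt{-\zeta}\big)\ \text{ if }\gamma=\tfrac12.$$
This function is continuous, vanishes on $\Sigma$ and at infinity, and has $\nabla W_*\in L^2$. In $\mathbb R^2\setminus\Sigma$, the distribution $-\Delta W_*$ is the measure $|s|^{\gamma-1}ds$ on $E$. Thus $W_*\ge0$ and $\int_EW|s|^{\gamma-1}ds=\int\nabla W\cdot\nabla W_*$.

The functions $(W_*-\tau)^+$ have compact support in $\mathbb R^2\setminus\Sigma$, and their gradients tend to $\nabla W_*$ in $L^2$ as $\tau\downarrow0$. Therefore $\|\nabla W_*\|^2=\int_EW_*|s|^{\gamma-1}ds$, which in the two cases equals
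$$\frac12\int_{-1}^1\sqrt{1-s^2}\,ds=\frac\pi4,\qquad\int_0^1\sqrt{\frac{1-s}s}\,ds=\frac\pi2.$$
Both claims follow from the Cauchy–Schwarz inequality and mollification of $(W_*-\tau)^+$. □

### 2.4 Shape Sensitivity Analysis at Singular Configurations

We now come to the main result. For $z\in Z^*$ define
$$R_z(t):=\begin{cases}
-\dfrac\pi4K_z^2\,c_z^+\,t&\text{at a contact,}\\[2mm]
-\dfrac\pi2K_z^2\sqrt{c_zt}&\text{at a tip with }c_z>0,\\[2mm]
-\dfrac\pi2K_z^2\,(p_z\cdot e_1)\,t&\text{at a tip with }c_z=0,\\[2mm]
\dfrac14K_z^2\,|c_z|\,t\log(1/t)&\text{at a tip with }c_z<0,\\[2mm]
\dfrac{\pi\mu_zu(z)^2}{\log(1/t)}&\text{at a puncture.}
\end{cases}$$

**Theorem 1** *Let $\Omega(\boldsymbol x)$ be connected and let $\boldsymbol h\in\mathbb R^{2m}$ be fixed. Put $\mathcal R(t):=t+\sum_{z\in Z^*}|R_z(t)|$. Then, as $t\downarrow0$,*
$$\lambda(\boldsymbol x+t\boldsymbol h)=\lambda(\boldsymbol x)-t\;\mathrm{p.v.}\!\int_\Gamma|\nabla u|^2v+\sum_{z\in Z^*}R_z(t)+o(\mathcal R(t)).\tag{9}$$
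*The principal value exists if $c_z=0$ at every tip. If some tip has $c_z\neq0$, then $t=o(\mathcal R(t))$ and (9) holds with the integral omitted.*

*Proof* Fix a small $\varepsilon>0$. The constants $C,C_0,C_1$ may depend on $\boldsymbol x$ and $\boldsymbol h$, but not on $\varepsilon$ or $t$. We always take $t$ small depending on $\varepsilon$, and the symbols $O$ and $o$ refer to $t\downarrow0$ with $\varepsilon$ fixed.

For $z\in Z$ choose smooth functions $0\le\chi_z,\eta_z\le1$. The first equals one on $B(z,\varepsilon/2)$ and is supported in $B(z,\varepsilon)$. The second equals one on $B(z,\varepsilon)$ and is supported in $B(z,2\varepsilon)$.

*Step 1: reduction to the critical points.* We construct one field $V$ for each sign $\sigma=\pm1$. At a puncture set $p_z:=0$. At a corner, $N(z)$ lies in an open half-plane, so we can choose $p_z$, independent of $\varepsilon$, with $\sigma(v(z,n)-p_z\cdot n)>0$ for all $n\in N(z)$. Since $v$ is continuous on $\Gamma$, there is $V_0\in C_c^\infty$ with $|V_0|\le C$ and
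$$\varepsilon\le\sigma(v-V_0\cdot\nu)\le2\varepsilon\quad\text{on }\Gamma\setminus\textstyle\bigcup_{z\in Z}B(z,\varepsilon/2).$$
Let $V:=\sum_{z\in Z}\chi_zp_z+(1-\sum_{z\in Z}\chi_z)V_0$. By (4), near each cusp,
$$|v-V\cdot\nu-\chi_zc_z/2|\le C\rho\quad\text{on }\Gamma.\tag{10}$$

Put $\delta_i(y):=1-|y-x_i|$ and $\delta_i^t(y):=1-|y+tV(y)-x_i-th_i|$. Then $\Omega=\{\max_i\delta_i>0\}$ and $D_t=\{\max_i\delta_i^t>0\}$. We have $|\delta_i^t-\delta_i|\le Ct$ everywhere, and
$$|\delta_i^t-\delta_i-t(h_i-V)\cdot\nu_i|\le Ct^2\quad\text{where }\delta_i\le1/2.\tag{11}$$
At every $y\in\partial\Omega$ outside $\bigcup_{z\in Z^*}B(z,\varepsilon)$, the construction gives $\sigma(v(y,n)-V(y)\cdot n)>0$ for all $n\in N(y)$. By (11) and compactness,
$$\text{outside }\textstyle\bigcup_{z\in Z^*}B(z,\varepsilon):\qquad\Omega\subset D_t\ \text{ if }\sigma=1,\qquad D_t\subset\Omega\ \text{ if }\sigma=-1.\tag{12}$$

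Let $R_z':=0$ at tips with $c_z=0$, and $R_z':=R_z$ at the other critical points. We shall prove
$$\sigma\Big(\lambda(D_t)-\lambda-\sum_{z\in Z^*}R_z'\Big)\le C\varepsilon^{1/4}\mathcal R.\tag{13}$$
This implies the theorem. Indeed, suppose that $c_z=0$ at every tip. By Lemma 1, (10) and dominated convergence, $\int_\Gamma|\nabla u|^2|v-V\cdot\nu|$ is finite and tends to zero with $\varepsilon$. Hence the principal value in (9) exists, and (9) follows from (6), (7) and (13) by letting $t\to0$ and then $\varepsilon\to0$. If some tip has $c_z\ne0$, every term of order $t$ is $o(\mathcal R)$, so (7) and (13) suffice.

*Step 2: the set $D_t$ near a cusp.* Let $z=0$ be a cusp, and write $c:=c_z$ and $n_i:=\nu_i(z)$. For $i\in I(z)$,
$$-y\cdot n_i-\rho^2/2\le\delta_i(y)\le-y\cdot n_i.\tag{14}$$
In $B(z,\varepsilon/2)$, the set $D_t$ is the union of the balls $B(x_i+t(h_i-p_z),1)$, $i\in I(z)$, and
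$$|\delta_i^t-\delta_i-t(h_i-p_z)\cdot n_i|\le Ct(\rho+t).\tag{15}$$
By (4), the maximum of $(h_i-p_z)\cdot n_i$ is $c/2$ over each of $I_+$ and $I_-$. At a tip, the maximum over $I_0$ is zero; we fix an index $k\in I_0$ attaining it. In particular, each moved ball with $i\in I_0$ lies in $\{y\cdot n_i<0\}$.

Let $\delta$ be the maximum of $\delta_i$ over $I_+\cup I_-$ at a contact, and over $I_+\cup I_-\cup\{k\}$ at a tip. For a suitable $C_0$ and all $y\in B(z,2\varepsilon)$,
$$\delta(y)>t(c^-/2+C_0\rho+C_0t)\ \Longrightarrow\ y\in D_t,\tag{16}$$
$$\max_i\delta_i(y)\le-t(c^+/2+C_0\rho+C_0t)\ \Longrightarrow\ y\notin D_t.\tag{17}$$
For $\rho<\varepsilon/2$ this follows from (15). For $\rho\ge\varepsilon/2$, only points with $|\max_i\delta_i|\le Ct$ need to be checked. Such a point is within $Ct$ of some $y'\in\Gamma$, and (11) gives
$$\max_i\delta_i^t(y)=\max_i\delta_i(y)+t(v-V\cdot\nu)(y')+o(t).$$
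Now (10) applies.

*Step 3: proof of (13) for $\sigma=1$.* For each $z\in Z^*$ we construct a continuous $w_z\in H^1_0(B(z,2\varepsilon))$, tending to zero in $H^1$. The function $u+w_z$ will vanish on $B(z,2\varepsilon)\setminus D_t$, except possibly at one point, and we will have
$$\|\nabla w_z\|^2-2\int_\Gamma w_z|\nabla u|\le R_z'+C\varepsilon^{1/4}\mathcal R.\tag{18}$$
By (12), $u+\sum_zw_z\in H^1_0(D_t)$, so (3) and (18) give (13).

If $\psi$ is Lipschitz and supported in $B(z,2\varepsilon)$, testing the eigenvalue equation with $u\psi^2$ gives $\|\nabla(u\psi)\|^2=\|u\nabla\psi\|^2+\lambda\|u\psi\|^2$. Poincaré's inequality then yields
$$\|\nabla(u\psi)\|^2\le(1+C\varepsilon^2)\|u\nabla\psi\|^2.\tag{19}$$

At a puncture, $B(z,2\varepsilon)\setminus D_t$ is the set $H_t$ of Lemma 2. If $\mu_z=0$, take $w_z:=0$. Otherwise take $w_z:=-u\psi$, where $\psi$ equals one on $B(z+tp,Ct^{2/\mu_z})$, vanishes outside $B(z+tp,\varepsilon)$, and is harmonic in between. Then $\|\nabla\psi\|^2=(\pi\mu_z+o(1))/\log(1/t)$, and (19) gives (18).

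At a cusp, let $\ell_0:=tc^-/2+C_0t^2$ and $\ell:=\ell_0+C_0t\rho$. Define $\psi:=\eta_z\,\psi_0(\delta/\ell)$, where
$$\psi_0(s):=1\ \text{ for }s\le1,\qquad\psi_0(s):=\frac{(1/s-\varepsilon)^+}{1-\varepsilon}\ \text{ for }s>1.$$
Note that $\int s^2\psi_0'(s)^2ds=1/(1-\varepsilon)$. By (12) and (16), $u-u\psi$ vanishes on $B(z,2\varepsilon)\setminus D_t$.

We estimate $\|u\nabla\psi\|^2$. The region $\rho\le\ell_0/\varepsilon^2$ contributes $O(\ell_0^{2\gamma})$, because $u\le C\rho^\gamma$ and $|\nabla\psi|\le C/\ell_0$ there. For $\ell_0/\varepsilon^2<\rho<2\varepsilon$, consider the layer $0<\delta<\ell/\varepsilon$. In it $\delta\le2\varepsilon\rho$, so (14) gives $|y_2|\le3\varepsilon\rho$. At a tip, (14) for $i=k$ also forces $y_1>0$ and $\delta_k<0$.

The layer therefore meets the circle of radius $\rho$ in $4\gamma$ arcs, that is, four at a contact and two at a tip. Each arc starts on $\Gamma$, and along it $\delta$ increases at a rate of at least $1-C\varepsilon$. Let $M(\rho)$ be the supremum of $|\nabla u|$ on $\Omega\cap\partial B(z,\rho)$. On these arcs
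$$u\le(1+C\varepsilon)M\delta,\qquad|\nabla(\delta/\ell)|\le(1+C\varepsilon)/\ell.$$
The term containing $\nabla\eta_z$ has $L^2$ norm $O(t)$, since $u=O(t)$ on its support. Integrating along the arcs in the variable $\delta/\ell$, we obtain
$$\|u\nabla\psi\|^2\le(1+C\varepsilon)\,4\gamma\int_{\ell_0/\varepsilon^2}^{2\varepsilon}M^2\ell\,d\rho+O(\ell_0^{2\gamma})+o(t).$$
At a contact $M\le C$. At a tip $M^2\le(1+C\rho^{1/4})K_z^2/(4\rho)$. Together with (19), this gives
$$\|\nabla(u\psi)\|^2\le\begin{cases}(1+C\varepsilon)R_z&\text{at a tip with }c<0,\\ C\varepsilon t&\text{at any other cusp.}\end{cases}\tag{20}$$
Thus $w_z:=-u\psi$ satisfies (18) when $c\le0$.

When $c>0$, put $a:=\sqrt{ct}$ and choose $W$ within $\varepsilon$ of the infimum in Lemma 4. Then $\|\nabla W\|\le C$. Let $\omega(y):=K_za^\gamma W(y/a)$. For bounded $\xi$, (14) and (15) give
$$\max_{i\in I_+\cup I_-}\delta_i^t(a\xi)\ge a|\xi_2|+\tfrac12a^2(1-|\xi|^2)-O(a^3)$$
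and, at a tip, $\delta_k^t(a\xi)\ge-a\,\xi\cdot n_k-O(a^2)$. Every $\xi\notin\Sigma$ satisfies $\xi_2\ne0$, or $|\xi|<1$, or, at a tip, $\xi\cdot n_k<0$. By compactness of the support of $W$, the function $\omega$ is supported in $D_t$. Lemma 1 yields
$$\|\nabla\omega\|^2-2\int_\Gamma\omega|\nabla u|=K_z^2a^{2\gamma}\Big(\|\nabla W\|^2-2\int_EW|s|^{\gamma-1}ds+o(1)\Big).$$
Since $R_z=-\frac\pi{4\gamma}K_z^2a^{2\gamma}$, this identity and (20) prove (18) for $w_z:=\omega-u\psi$.

*Step 4: proof of (13) for $\sigma=-1$.* Let $w:=w_t$ be as in Lemma 3, and set $X_z:=\|\nabla(\eta_zw)\|$. By (8),
$$Q(w)\ge(1-o(1))\sum_{z\in Z^*}X_z^2.$$
By (12), $w$ vanishes on $\Gamma$ outside the balls $B(z,\varepsilon)$ around the cusps. Put $b_z:=0$ at punctures. At a cusp we claim that
$$\int_{\Gamma\cap B(z,\varepsilon)}w|\nabla u|\le b_zX_z,\qquad b_z:=\begin{cases}\sqrt{C\varepsilon t}&\text{if }c\le0,\\ \sqrt{C\varepsilon t}+(1+o(1))|R_z|^{1/2}&\text{if }c>0.\end{cases}\tag{21}$$

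Near $z=0$, the set $\Gamma$ consists of the points $(s,\pm\phi(s))$, where $\phi(s):=1-\sqrt{1-s^2}$, with $s\ne0$ at a contact and $s>0$ at a tip. Let $C_1:=2+6C_0$ and
$$d(s):=\min\{\phi(s),C_1t(c^++|s|)\},\qquad y^\pm(s):=\big(s,\pm(\phi(s)-d(s))\big).$$
The points $y^\pm(s)$ lie outside $\Omega$. If $d(s)<\phi(s)$, then $|s|>C_1t$ and $\max_i\delta_i(y^\pm(s))\le-d(s)/2$, so $y^\pm(s)\notin D_t$ by (17). If $d(s)=\phi(s)$, then $y^\pm(s)=(s,0)$.

On the axis, the moved balls of Step 2 with $i\in I_0$ miss $\{s\ge0\}$. Those with $i\in I_\pm$ have centers at distance at least $1-ct/2$ from the axis. They miss it if $c\le0$, and if $c>0$ they meet it only where $|s|<a':=\sqrt{ct}+Ct$. The remaining points $(s,0)$ under consideration, with $\varepsilon/2\le|s|\le2\varepsilon$, form a compact set disjoint from $\overline\Omega$, and hence from $D_t$.

Consequently $w(y^\pm(s))=0$ for almost every $s$, except when $c>0$ and $s\in a'E$. When $c>0$, we also have $w\ge0$ on $a'E$ and $\eta_zw=0$ on $a'\Sigma$. Integrating along the vertical segment from $y^\pm(s)$ to $\Gamma$, we get
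$$w(s,\pm\phi(s))\le w(s,0)\mathbf 1_{a'E}(s)+d(s)^{1/2}\Big(\int_{-\phi(s)}^{\phi(s)}|\partial_2w(s,y_2)|^2dy_2\Big)^{1/2},$$
where the first term is absent if $c\le0$.

Multiply this inequality by $g_\pm(s):=|\nabla u(s,\pm\phi(s))|\sqrt{1+\phi'(s)^2}$ and integrate. By Lemma 1, $g_\pm\le C|s|^{\gamma-1}$, and $g_++g_-=(1+o(1))K_z|s|^{\gamma-1}$ on $a'E$. By Lemma 4, the first terms contribute at most $(1+o(1))|R_z|^{1/2}X_z$. The second terms contribute at most
$$C\Big(\int_{|s|<\varepsilon}|s|^{2\gamma-2}d(s)\,ds\Big)^{1/2}X_z.$$
At a tip with $c>0$, the last integral is $O(t\log(1/t))=o(|R_z|)$. In all other cases it is at most $C\varepsilon t$. This proves (21).

Next we show that
$$X_z^2\ge(1-C\varepsilon^{1/4})R_z\quad\text{at punctures and at tips with }c<0.\tag{22}$$
At a puncture we may assume $\mu_z>0$. Then $-\eta_zw=u\ge u(z)-O(t)$ on the segment given by Lemma 2. By comparison with a confocal ellipse, the capacity of this segment relative to $B(z,2\varepsilon)$ is at least $(2\pi-o(1))/\log(1/l)$, where $l=t^{2/\mu_z}/C$ is its length. This gives (22).

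At a tip with $c<0$, consider
$$\big\{(s,y_2):t/\varepsilon<s<\varepsilon/4,\ \ 0<|y_2|-\phi(s)<(1-C\varepsilon)|c|t/2\big\}\subset\Omega.$$
For large $C$, this set misses the moved balls with $i\in I_\pm$, by (15) and the inequality $\delta_i\le|y_2|-\phi(s)$. It also misses those with $i\in I_0$, because $|y_2|\le C\varepsilon s$ on it. So it is disjoint from $D_t$, and on it
$$|\nabla w|^2=|\nabla u|^2\ge(1-C\varepsilon^{1/4})K_z^2/(4s).$$
Integration gives (22).

Finally, (3) and (21) imply
$$(\lambda(D_t)-\lambda)\|f_t\|^2\ge\sum_{z\in Z^*}\big[(1-o(1))X_z^2-2b_zX_z\big].$$
At a puncture, apply (22). At a tip with $c<0$, use $2b_zX_z\le\varepsilon X_z^2+Ct$, then (22) and $t=o(R_z)$. At any other cusp, the bracket is at least $-(1+o(1))b_z^2$. In every case the bracket is at least $R_z'-C\varepsilon^{1/4}\mathcal R$. Since $\|f_t\|\to1$, this proves (13). □

**Remark 1** The derivative $\lambda'(\boldsymbol x;\boldsymbol h):=\lim_{t\downarrow0}(\lambda(\boldsymbol x+t\boldsymbol h)-\lambda(\boldsymbol x))/t$ therefore exists in $[-\infty,+\infty]$. It is $+\infty$ if some $\mu_z>0$. Failing that, it is $-\infty$ if some tip has $c_z>0$. Failing that too, it is $+\infty$ if some tip has $c_z<0$. In all remaining cases it is finite. In particular, if there is no tip and every $\mu_z$ is zero, then
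$$\lambda'(\boldsymbol x;\boldsymbol h)=-\int_\Gamma|\nabla u|^2v-\frac\pi4\sum_{z\text{ contact}}K_z^2c_z^+.\tag{23}$$
Contacts thus add a first-order term to Hadamard's formula, even though $\nabla u$ is bounded near them.

### 2.5 Differentiability and Analyticity

The next condition replaces general position.

**Assumption 1** The boundary $\partial\Omega$ has no critical point, and $I(y)$ has exactly one element for every $y\in\Gamma$.

It places no restriction on degeneracies inside $\Omega$, and it allows any number of circles through a corner.

**Theorem 2** *Let $\Omega(\boldsymbol x)$ be connected.*

*(a) The derivative $\lambda'(\boldsymbol x;\boldsymbol h)$ is finite for every $\boldsymbol h$ if and only if there is no tip and no puncture.*

*(b) The function $\lambda$ is Fréchet differentiable at $\boldsymbol x$ if and only if Assumption 1 holds. Its gradient is then given by (1).*

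*(c) The function $\lambda$ is twice differentiable at $\boldsymbol x$ if and only if Assumption 1 holds and $I(z)$ has exactly two elements at every corner. In that case $\lambda$ is real analytic near $\boldsymbol x$.*

*Proof* Since $x_i\cdot\nu_i(z)=z\cdot\nu_i(z)-1$ for $i\in I(z)$, at all cusps and punctures we have
$$c_z=-2,\ \ \mu_z=2\quad\text{for }\boldsymbol h=\boldsymbol x;\qquad c_z=2,\ \ P_z=\emptyset\quad\text{for }\boldsymbol h=-\boldsymbol x.\tag{24}$$
Part (a) follows from (24) and Remark 1.

(b) If $\lambda$ is differentiable, there is no tip or puncture by (a), so (23) holds for all $\boldsymbol h$. Both $v(y)$ and $c_z^+$ are sublinear in $\boldsymbol h$. Thus each contribution to $\lambda'(\boldsymbol x;\boldsymbol h)+\lambda'(\boldsymbol x;-\boldsymbol h)$ is nonpositive. A contact makes this sum negative for $\boldsymbol h=\boldsymbol x$. If $i\ne j$ belong to $I(y)$ at a smooth point, they do so along an arc, and the sum is negative for $h_i=-h_j\ne0$. Hence Assumption 1 is necessary.

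Conversely, under Assumption 1 the inclusions (12) hold in the whole plane. They come from strict inequalities, so they persist when $\boldsymbol h$ is replaced by $\boldsymbol h_t\to\boldsymbol h$. Domain monotonicity and Lemma 3 give, after letting $\varepsilon\to0$,
$$\frac{\lambda(\boldsymbol x+t\boldsymbol h_t)-\lambda(\boldsymbol x)}t\longrightarrow-\sum_ih_i\cdot\int_{\mathcal A_i}|\nabla u|^2\nu_i.$$
Compactness of the unit sphere now gives Fréchet differentiability and (1).

(c) By (b) we may suppose that Assumption 1 holds, and the case $m=1$ is trivial. Each corner $z$ is then the endpoint of two boundary arcs. They lie on two uniquely determined circles, which cross transversally.

For small $\boldsymbol h$, let $\widetilde\Omega_{\boldsymbol h}\subset\Omega(\boldsymbol x+\boldsymbol h)$ be obtained by keeping only these two balls inside each $B(z,\varepsilon)$. Near $\partial B(z,\varepsilon)$ the other balls are covered by these two. Thus $\partial\widetilde\Omega_{\boldsymbol h}$ consists of perturbations of the arcs of $\partial\Omega$, with endpoints analytic in $\boldsymbol h$. As in [6], map each arc onto its perturbation, affinely in the angle. Since the arcs meet transversally, the resulting map $T_{\boldsymbol h}$ is analytic in $\boldsymbol h$ with values in $\mathrm{Lip}(\partial\Omega,\mathbb R^2)$.

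Apply to $T_{\boldsymbol h}-\mathrm{id}$ a bounded linear extension operator $\mathrm{Lip}(\partial\Omega)\to W^{1,\infty}(\mathbb R^2)$ [17, Chap. VI]. This gives an analytic family of bi-Lipschitz homeomorphisms of the plane, close to the identity. The sets $T_{\boldsymbol h}(\Omega)$ and $\widetilde\Omega_{\boldsymbol h}$ have the same boundary, and they agree at a fixed interior point of each component of its complement. Hence they are equal.

A simple Dirichlet eigenvalue and its pulled-back eigenfunction depend analytically on a small $W^{1,\infty}$ deformation. This follows from the analytic implicit function theorem applied to the pulled-back equation; see [14] and [12, Sect. 5.7]. Therefore $\tilde\lambda(\boldsymbol h):=\lambda(\widetilde\Omega_{\boldsymbol h})$ is analytic, and
$$\lambda(\boldsymbol x+\boldsymbol h)\le\tilde\lambda(\boldsymbol h),\qquad\tilde\lambda(0)=\lambda(\boldsymbol x).$$
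If every corner has exactly two indices, equality holds for all small $\boldsymbol h$, and $\lambda$ is analytic.

Otherwise, let $k$ be a third index at a corner $z$. Take $h_k:=\nu_k(z)$ and $h_i:=0$ for $i\ne k$. Then $B(z,t)\subset\Omega(\boldsymbol x+t\boldsymbol h)$, while $\widetilde\Omega_{t\boldsymbol h}$ coincides with $\Omega$ near $z$. The normalized positive eigenfunctions $\tilde u_t$ of $\widetilde\Omega_{t\boldsymbol h}$ are uniformly bounded and tend to $u$ in $H^1$. The $C^{1,1/2}$ estimate in the proof of Lemma 1 is then uniform in $t$, so their transplants converge in $C^1$. Hence $|\nabla\tilde u_t|\ge\rho^{\gamma-1}/C$ on $\Gamma$ near $z$.

Choose $0\le W\in C_c^\infty(B(0,1))$ equal to one on $B(0,1/2)$, and use the test function $\tilde u_t+bt^\gamma W((\cdot-z)/t)$. As in (3), for a small fixed $b>0$,
$$\lambda(\boldsymbol x+t\boldsymbol h)-\tilde\lambda(t\boldsymbol h)\le(1+o(1))\big(b^2\|\nabla W\|^2-b/C\big)t^{2\gamma}\le-b't^{2\gamma}$$
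with $b'>0$. Consequently
$$\lambda(\boldsymbol x+t\boldsymbol h)+\lambda(\boldsymbol x-t\boldsymbol h)-2\lambda(\boldsymbol x)\le-b't^{2\gamma}+O(t^2).$$
Since $\gamma<1$, the function $\lambda$ is not twice differentiable at $\boldsymbol x$. □

**Remark 2** In general position, the components of a union have disjoint closures, so $\lambda$ is locally the minimum of their eigenvalues. Theorem 2 therefore gives (1), and analyticity, for disconnected unions in general position as well, provided $\lambda$ is simple.

## 3 Properties of Minimizers

By [4, Theorem 2], $\lambda$ attains its minimum on $\mathbb R^{2m}$, and every minimizing union is connected. The centers of a minimizer are also distinct, since a repeated ball could be recentered at a smooth boundary point, strictly decreasing the eigenvalue.

### 3.1 Optimality Conditions

Opening a puncture costs far more than any first-order gain. Punctures therefore behave like active constraints in an otherwise unconstrained problem.

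**Theorem 3** *Let $\boldsymbol x$ be a local minimizer with distinct centers and connected $\Omega(\boldsymbol x)$, for instance a global minimizer. Then $\partial\Omega$ has no tip. Moreover, there are numbers $\omega_{z,i}\ge0$, indexed by the punctures $z$ and by $i\in I(z)$, such that*
$$\sum_{i\in I(z)}\omega_{z,i}\nu_i(z)=0\ \text{ for each }z,\qquad\int_{\mathcal A_i}|\nabla u|^2\nu_i+\sum_{z:\,i\in I(z)}\omega_{z,i}\nu_i(z)=0\ \text{ for each }i.$$
*If there is no puncture, then Assumption 1 holds and $\nabla\lambda(\boldsymbol x)=0$.*

*Proof* By (24) and Remark 1, a tip would give $\lambda'(\boldsymbol x;-\boldsymbol x)=-\infty$. So there is none, and the integrals $G_i:=\int_{\mathcal A_i}|\nabla u|^2\nu_i$ converge by Lemma 1.

At each puncture choose weights $a_{z,i}\ge0$ with $\sum_ia_{z,i}=1$ and $\sum_ia_{z,i}\nu_i(z)=0$. Put $L_z(\boldsymbol h):=\sum_ia_{z,i}h_i\cdot\nu_i(z)$. If $L_z(\boldsymbol h)>0$, then $P_z=\emptyset$. When this holds at every puncture, (23) gives
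$$0\le\lambda'(\boldsymbol x;\boldsymbol h)\le-\sum_iG_i\cdot h_i.$$
Since $L_z(-\boldsymbol x)=1$, the inequality $-\sum_iG_i\cdot h_i\ge0$ extends by continuity to the closed cone where all $L_z\ge0$. By Farkas' lemma, $-\sum_iG_i\cdot h_i=\sum_z\tau_zL_z(\boldsymbol h)$ for all $\boldsymbol h$, with $\tau_z\ge0$. Take $\omega_{z,i}:=\tau_za_{z,i}$.

If there is no puncture, all $G_i$ vanish, and (23) with $\boldsymbol h=-\boldsymbol x$ excludes contacts. Theorem 2(b) completes the proof. □

### 3.2 Large Numbers of Balls

Let $j$ be the first positive zero of the Bessel function $J_0$. We use the quantitative Faber–Krahn inequality of [7]: there is $\kappa>0$ such that every nonempty open set $U\subset\mathbb R^2$ of finite area satisfies
$$|U|\lambda(U)-\pi j^2\ge\kappa\inf_{|B|=|U|}\big(|U\triangle B|/|U|\big)^2,\tag{25}$$
where the infimum is over balls.

We also use two classical facts from [8]. If a square is divided into $m$ convex polygons, they have at most $6m$ sides in total. A convex $n$-gon in a closed unit ball has area at most $A(n):=\frac n2\sin\frac{2\pi}n$, with equality only for an inscribed regular $n$-gon. The function $A$ is increasing and strictly concave on $[3,\infty)$, and $A(6)=3\sqrt3/2$.

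**Theorem 4** *There is an absolute constant $C$ such that every global minimizer $\boldsymbol x$ for $m$ unit balls satisfies*
$$\Big|\lambda(\boldsymbol x)-\frac{2\pi j^2}{3\sqrt3\,m}\Big|\le Cm^{-3/2},\qquad|\Omega(\boldsymbol x)\triangle B|\le Cm^{3/4}$$
*for some ball $B$ of area $A(6)m$. For each $\varepsilon>0$, all but at most $C_\varepsilon\sqrt m$ centers $x_i$ have a Voronoi cell within Hausdorff distance $\varepsilon$ of a regular hexagon inscribed in $\partial B(x_i,1)$.*

*Proof* We may assume that $m$ is large. Tile the plane by regular hexagons of side one. At most $m$ of them meet a given ball of radius $R:=\sqrt{A(6)m/\pi}-2$. Their circumscribed open balls cover it up to finitely many points. Hence
$$\lambda\le\frac{j^2}{R^2}\le\frac{\pi j^2}{A(6)m}(1+Cm^{-1/2}).\tag{26}$$

Let $U:=\{y\in\Omega:u(y)>1/m\}$ and $\varphi:=\min(mu,1)$. Since $|\Omega|\le\pi m$, we have $\|(u-1/m)^+\|\ge1-\sqrt{\pi/m}$. Using this test function, and then (25) and (26), we get
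$$\lambda(U)\le(1+Cm^{-1/2})\lambda,\qquad|U|\ge A(6)m-C\sqrt m.\tag{27}$$
Testing the eigenvalue equation with $\varphi$ gives
$$\|\nabla\varphi\|^2=m\lambda\int u\varphi\le C\sqrt m.\tag{28}$$

Let $\mathcal V_i$ be the Voronoi cells, cut off by a square containing all the balls $B(x_i,3)$, and let $N_i$ be their numbers of sides. Note that $\Omega\cap\mathcal V_i\subset B(x_i,1)$. Call $i$ *full* if $|U\cap\mathcal V_i|\ge1$. For full $i$ set
$$s_i:=\min\Big\{1,\big(\max_{y\in\mathcal V_i}|y-x_i|-1\big)^+\Big\},$$
and set $s_i:=0$ otherwise.

If $s_i>0$, there is $q\in\mathcal V_i$ with $|q-x_i|=1+s_i$, and then $B(q,s_i)$ is disjoint from $\Omega$. Within $B(x_i,3)$, the function $\varphi$ thus vanishes on a set of area $\pi s_i^2$ and equals one on a set of area at least one. The $L^4$ Sobolev–Poincaré inequality gives
$$s_i\le C\int_{B(x_i,3)}|\nabla\varphi|^2.$$
A point $y$ lies in at most $16\pi$ of the balls $B(x_i,3)$ with $i$ full, because the corresponding sets $U\cap\mathcal V_i$ are essentially disjoint and lie in $B(y,4)$. By (28), $\sum_is_i\le C\sqrt m$.

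For full $i$ we have
$$|\Omega\cap\mathcal V_i|\le A(N_i)+3\pi s_i.\tag{29}$$
Indeed, this is trivial if $s_i=1$, and otherwise $|\mathcal V_i|\le(1+s_i)^2A(N_i)$. Define
$$\Delta_i:=A(6)+A'(6)(N_i-6)+3\pi s_i-|U\cap\mathcal V_i|.$$
By (29), strict concavity and $A(3)>1$, every $\Delta_i$ is nonnegative. Moreover, $\Delta_i\ge1/C$ unless $i$ is full and $N_i=6$. Summing, we obtain
$$|U|+\sum_i\Delta_i\le A(6)m+C\sqrt m.\tag{30}$$
Together with (25) and (27), this gives the lower bound for $\lambda$ that matches (26). It also gives $|U|\lambda(U)-\pi j^2\le Cm^{-1/2}$ and $\sum_i\Delta_i\le C\sqrt m$.

Thus all but $C\sqrt m$ cells are full hexagons. By (29), $|\Omega|\le A(6)m+C\sqrt m$, so $|\Omega\setminus U|\le C\sqrt m$. The estimate of $|\Omega\triangle B|$ now follows from (25), (27) and (30).

Finally, let $0<\tau<1$. All but $C\sqrt m/\tau$ cells are full hexagons with $s_i\le\tau$ and $\Delta_i\le\tau$. Such a cell lies in $\overline{B(x_i,1+\tau)}$, so it is not cut by the square, and its area is at least $A(6)-\tau$. By compactness and the equality case recalled above, it is within $\varepsilon$ of an inscribed regular hexagon once $\tau=\tau(\varepsilon)$ is small enough. □

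## 4 Conclusions and Future Works

For connected unions of equal balls in the plane, we have determined the one-sided derivative of the first Dirichlet eigenvalue in every direction, together with its exact leading term when that derivative is infinite. The gradient formula (1) fails precisely in the presence of a contact, a tip, a puncture or a repeated boundary arc. At a global minimizer, it can fail only if there is a puncture. For numerical purposes, this suggests imposing the closure of holes as explicit constraints and measuring stationarity by the multiplier rule of Theorem 3.

Several questions remain open. We have not proved that minimizers are simply connected once their punctures are filled, nor that punctures must occur for all large $m$. Theorem 4 does not show that the nearly regular hexagons share a common orientation. It would also be of interest to extend Theorem 1 to multiple eigenvalues, where contacts couple different components, and to higher dimensions.
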